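# Sortability of Internally Standardized Causal Models on Large Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Internally standardized structural causal models (iSCMs) were proposed as causal discovery benchmarks that cannot be solved by sorting the variables. Beyond their constant variances, the evidence for this on random graphs has been empirical. We determine the behavior of linear Gaussian iSCMs on large graphon DAGs. We prove that: (i) the $R^2$-sortability of Erdős–Rényi iSCMs tends to $1/2$ at every density, from bounded average degree to the complete DAG; (ii) on graphons without ties in degree, it tends to a functional of the degree function that can take any value in $[0,1]$; and (iii) iSCMs can nevertheless be sorted. On Erdős–Rényi DAGs with growing, sublinear degree, sorting by the sum of fourth powers of partial correlations recovers all but a vanishing fraction of the directed edges from $2n$ samples of $n$ variables.

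## 1. Introduction

Causal discovery algorithms are mostly evaluated on synthetic data, so their measured performance depends on what the generator reveals about the causal order. In common linear benchmarks the marginal variances increase along that order [1]. So do the coefficients of determination $R^2$, which are unaffected by rescaling the data [2]. Sorting by either score competes with much more elaborate methods. Several generators have been designed to remove these patterns [3, 4, 5]; see [6] for a discussion. The iSCM of Ormaniec et al. [3] standardizes each variable before passing it to its children.

Whether this works on random graphs has remained open. The identifiability theory in [3] concerns forests, and the absence of $R^2$-sortability is supported there by simulations. Other simulations of standardized generators show mild sortability in the reverse direction [4]. The analysis in [2] treats unstandardized chains, while [7] studies a sorting criterion arising from the topology of random DAGs. We know of no earlier limit theorem for the $R^2$-sortability of iSCMs on random DAGs, and of no guarantee that sorting recovers them from a linear number of samples.

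We answer the question in two parts. First, we show that $1/(1-R^2)$ is asymptotically proportional to the degree of a node, whatever the directions of its edges. This gives the limiting $R^2$-sortability and proves the observation of [3] for Erdős–Rényi (ER) graphs. Second, we exhibit a different scale-invariant score that orders the same ER models almost perfectly. Both parts rest on the fact that repeated standardization flattens the spectrum of the correlation matrix at every edge density.

## 2. Preliminaries

### 2.1 Graphons and random DAGs

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its degree and in-degree functions are
$$\delta(x)=\int_0^1W(x,y)\,dy,\qquad \delta_-(x)=\int_0^xW(x,y)\,dy .$$
Let $\rho=\rho_n\in(0,1]$, $k=n\rho$ and $W_{ij}=W(i/n,j/n)$. The edge set $E$ contains each $i\to j$ with $i<j$ independently with probability $\rho W_{ij}$. The ER model is $W\equiv1$, and in that case we write $p=\rho$.

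Edges carry independent copies of a weight $w$. For $i<j$, let $z_{ij}=z_{ji}$ be the weight of $i\to j$, or zero if the edge is absent. Put
$$\mu=\mathbb Ew^2,\qquad \beta=\mathbb Ew^4/\mu^2,\qquad \sigma_{ij}^2=\mathbb Ez_{ij}^2=\mu\rho W_{ij}.$$

### 2.2 Internally standardized models

**Definition 1 (Linear Gaussian iSCM [3]).** Given the weights and $\varepsilon\sim\mathcal N(0,I_n)$, set
$$X_j=\frac1{s_j}\Big(\sum_{a<j}z_{aj}X_a+\varepsilon_j\Big),$$
where $s_j>0$ is chosen so that $X_j$ has variance one.

Let $\Sigma$ be the covariance of $X$ given the weights, and let $\Theta=\Sigma^{-1}$. Regressing $X_i$ on all other variables gives $R_i^2=1-1/\Theta_{ii}$. The partial correlations are $P_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$.

As for any linear structural model [8], solving for $\varepsilon$ factorizes $\Theta$. With $b_i=\sum_{c>i}z_{ic}^2$ and $U_{ij}=\sum_{c>i\vee j}z_{ic}z_{jc}$, we get
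$$\Theta_{ii}=s_i^2+b_i,\qquad P_{ij}=\frac{s_{i\vee j}\,z_{ij}-U_{ij}}{\sqrt{\Theta_{ii}\Theta_{jj}}},\tag{1}$$
$$s_i^2=1+\sum_{a<i}z_{ai}^2+M_i,\qquad M_i=2\sum_{b<a<i}z_{ai}z_{bi}\Sigma_{ab}.\tag{2}$$
Thus $\Theta_{ii}$ is one plus the weighted degree of $i$, plus a mixed term $M_i$ caused by correlations among its parents.

### 2.3 Sortability

**Definition 2 (Sortability).** Let $h(a,b)=\mathbf 1\{a<b\}+\frac12\mathbf 1\{a=b\}$. The sortability of a score $f\in\mathbb R^n$ is
$$\operatorname{sort}(f)=\frac1{|E|}\sum_{(i\to j)\in E}h(f_i,f_j).$$

The value $1/2$ is chance level, and $0$ and $1$ are equally informative. This is the edge-wise definition used in [7]. We do not treat the path-weighted variant of [1, 2].

## 3. Theoretical Results

**Concentration of $R^2$.** We make the following assumption throughout.

**Assumption 3.1.** The graphon $W$ is Lipschitz and bounded away from zero. The weight $w$ is bounded, symmetric and almost surely nonzero, and $w^2$ is not constant.

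This covers the customary uniform weights on $\pm[a,b]$.

**Proposition 3.1 (Degree law).** *If $k\to\infty$, then*
$$\max_i\ \mathbb E\Big[\Big(\frac{\Theta_{ii}}{\mu k}-\delta(i/n)\Big)^2+\Big(\frac{s_i^2}{\mu k}-\delta_-(i/n)\Big)^2\Big]\to0 .$$

*Proof.* Let $\Sigma_j$ be the leading $j\times j$ block of $\Sigma$, and define
$$F_q(j)=\operatorname{Tr}\Sigma_j^q,\qquad m_j=F_2(j)/j^2,\qquad \psi_j=F_3(j)/F_2(j)^{3/2}.$$
We have $F_1=j\le F_2$ and $F_2^2\le jF_3$, so $\sqrt{m_j}\le\psi_j\le1$. The main step is the following lemma, proved in Section 5.1.

**Lemma 3.1 (Flat spectrum).** *If $k\to\infty$, then $\max_{\alpha n\le j\le n}\psi_j\to0$ in probability for every $\alpha\in(0,1)$.*

By symmetry of the weights, $\mathbb EM_i^2\le C\rho^2\,\mathbb EF_2(n)=Ck^2\,\mathbb Em_n$. This is $o(k^2)$ by the lemma. The sums of squared weights in (1) and (2) have variance $O(k)$, and their means are Riemann sums of a Lipschitz function. ∎

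Wang et al. [9] likewise reduce a statistic of filtered white noise to the graphon degree function by discarding mixed terms. For their filters of fixed order, those terms are small by counting. In an iSCM, paths of unbounded length contribute and the normalizations are random, which is why we need Lemma 3.1.

**Convergence of $R^2$-sortability.** Proposition 3.1 decides comparisons between nodes of different degree. When $\delta$ is constant, the comparisons depend on fluctuations, including those of $M_i$. The ratio $\psi_j$ also controls the skewness of these fluctuations.

**Theorem 1 (Limit of $R^2$-sortability).** *Let $k\to\infty$. Suppose that $\delta$ is constant, or that all its level sets have measure zero. Then, in probability,*
$$\operatorname{sort}(R^2)\ \to\ \frac{\iint_{x<y}W(x,y)\,h(\delta(x),\delta(y))\,dx\,dy}{\iint_{x<y}W(x,y)\,dx\,dy}.$$
*In the ER model, $\operatorname{sort}(R^2)\to1/2$ in probability for every sequence $p\in(0,1]$ with $\liminf np>0$.*

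*Proof.* See Section 5.2. ∎

Any reverse edge-wise $R^2$-sortability of ER iSCMs is therefore a finite-size effect, even for the complete DAG.

**A score that survives standardization.** Define the *quartic score*
$$Q_i=\sum_{j\ne i}P_{ij}^4 .$$
Let $\widehat P$ and $\widehat Q$ be the versions computed from the sample second-moment matrix of $N>n$ independent observations of $X$. Put $\Gamma(x,y)=\int_{x\vee y}^1W(x,u)W(y,u)\,du$ and
$$q_\rho(x)=\int_0^1\frac{\beta W\delta_-^2+\rho\,(6W\delta_-\Gamma+3\Gamma^2)}{\delta(x)^2\,\delta(y)^2}\,dy,$$
where $W$ and $\Gamma$ are evaluated at $(x,y)$, and $\delta_-$ at $x\vee y$.

**Theorem 2 (Profile of the quartic score).** *Let $k\to\infty$. For each $\theta>0$, only $o_P(n)$ nodes satisfy $|kQ_i-q_\rho(i/n)|>\theta$. The same holds for $\widehat Q$ if $(N-n)/\sqrt{nk}\to\infty$.*

*Proof.* See Section 5.3. ∎

In the ER model, $\delta=1$, $\delta_-(x)=x$ and $\Gamma=1-x\vee y$. Hence
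$$q_p(x)=3p+(\beta-3p)\,\frac{1+2x^3}{3},\tag{3}$$
which is strictly monotone unless $p=\beta/3$.

**Theorem 3 (Sorting solves the ER benchmark).** *In the ER model, let $np\to\infty$ and $(N-n)/(n\sqrt p)\to\infty$.*

*(a) In probability, $\operatorname{sort}(\widehat Q)\to1$ if $\limsup p<\beta/3$, and $\operatorname{sort}(\widehat Q)\to0$ if $\liminf p>\beta/3$.*

*(b) Suppose $p\to0$. Keep the $\lceil p\binom n2\rceil$ pairs with the largest $|\widehat P_{ij}|$, and orient each toward the larger $\widehat Q$. The resulting set of directed edges differs from $E$ in $o_P(|E|)$ elements.*

*Proof.* See Section 5.4. ∎

Since $\beta>1$, the first case of (a) includes all $p\le1/3$. When $p\to0$, the sample size $N=2n$ suffices. The procedure in (b) uses one matrix inversion and the expected number of edges, and performs no search over graphs or conditioning sets. High accuracy on this benchmark is thus attainable from a pattern of the generator alone.

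Two examples show what changing the graphon can achieve.

**Example 3.1 (Prescribed sortability).** Let $W(x,y)=g(x)g(y)$ with $g(x)=(1+|x-a|)/2$ and $a\in[0,1]$. For $x<y$, we have $\delta(x)<\delta(y)$ exactly when $x+y>2a$. The limit in Theorem 1 is continuous in $a$, and equals $1$ at $a=0$ and $0$ at $a=1$. Every level of $R^2$-sortability is therefore attained by iSCMs.

**Example 3.2 (No graphon flattens both scores).** Let $\rho\to0$. The profile in Proposition 3.1 is flat only if $\delta$ is constant. In that case $\delta_-(y)<\delta$ for $y<1$, so $q_0(0)<\beta/\delta=q_0(1)$. Under Assumption 3.1, at least one of the two profiles depends on the causal position.

## 4. Numerical Values

Our results are asymptotic, and we report no simulations. For weights uniform on $\pm[0.5,2]$, we have $\mu=1.75$ and $\beta\approx1.39$. The quartic score then increases along the causal order for $p\le0.46$ and decreases for $p\ge0.47$. As $p\to0$, its limiting profile rises from about $0.46$ to $1.39$. By (3), this factor of three is the same for every admissible weight distribution.

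## 5. Appendix

Constants $c,C>0$ depend only on $W$ and the law of $w$, unless indicated otherwise. Let $\mathcal F_j=\sigma(z_{ab}:a<b\le j)$ and $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$. *Row $i$* means $(z_{ic})_{c>i}$. The rows are independent, and row $i$ is independent of $\mathcal F_i$.

### 5.1 Proof of Lemma 3.1

Write $X_j=\langle v_j,\varepsilon\rangle$. Then $v_j=(\sum_{a<j}z_{aj}v_a+e_j)/s_j$ is a unit vector supported on the first $j$ coordinates. The matrix $G_j=\sum_{a\le j}v_av_a^\top$ has the same nonzero eigenvalues as $\Sigma_j$. Dropping the index $j$ and writing $v=v_{j+1}$,
$$F_2(j+1)=F_2+2v^\top Gv+1,\qquad F_3(j+1)=F_3+3v^\top G^2v+3v^\top Gv+1.\tag{4}$$

Let $j_0=\lceil1/\rho\rceil$. For $j_0\le j<n$, set
$$T=G/j,\qquad \kappa=\sum_{a\le j}\sigma_{a,j+1}^2\asymp\rho j,\qquad \xi_a=\frac{z_{a,j+1}}{\sqrt\kappa},\qquad y=\sum_{a\le j}\xi_av_a,$$
$$\eta=(\rho j)^{-1/2}+j/n,\qquad t=\eta^{1/4}+\kappa^{-1}\asymp\eta^{1/4},\qquad \omega_j=\eta^{1/72}.$$
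Note that $\eta\le2$ and $\sum_{j=j_0}^{n-1}\omega_j/j\le C$.

Let $B\succeq0$ be $\mathcal F_j$-measurable and supported on the first $j$ coordinates. Put $f_B(x)=x^\top Bx/(t+|x|^2)$. Then
$$v^\top Bv=\frac{y^\top By}{\kappa^{-1}+|y|^2}\ge f_B(y).\tag{5}$$

Normalizing a Gaussian vector brings the eigenvalues of its covariance closer together [10]. We need a quantitative version of this fact for $v$, with relative errors.

**Claim 1.** *There are a constant $c_0>0$ and $\mathcal F_j$-measurable numbers $A_3\le A_2$ such that:*

1. *$\big|\mathbb E_j[v^\top G^{q-1}v]/F_q-A_q/j\big|\le C\omega_j/j$ for $q=2,3$;*
2. *$1-2\sqrt m-C\omega_j\le A_2\le1-c_0(\psi\sqrt m-m)\le1$;*
3. *$\mathbb E_jf_B(y)\ge(1+c_0m-C\omega_j)\operatorname{Tr}(BT)-2\operatorname{Tr}(BT^2)$.*

*Proof.* All expectations in this proof are conditional on $\mathcal F_j$.

*Gaussian replacement.* Following Lindeberg's method, replace the $\xi_a$ one at a time by independent $\mathcal N(0,1/j)$ variables. This turns $y$ into $g\sim\mathcal N(0,T)$. Both sets of variables are centered. Assumption 3.1 gives $|\mathbb E\xi_a^2-1/j|\le C\eta/j$, and the third and fifth absolute moments of both are at most $C\eta/j$.

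For a unit vector $u$ and $l=2,3$, the product rule gives
$$|\partial_u^lf_B(x)|\le Ct^{-5/2}(u^\top Bu+x^\top Bx).$$
Every intermediate sum $x$ satisfies $\mathbb Ex^\top Bx\le C\operatorname{Tr}(BT)$. Expanding to second order along each $v_a$ and summing over $a$,
$$|\mathbb Ef_B(y)-\mathbb Ef_B(g)|\le Ct^{-5/2}\eta\operatorname{Tr}(BT)\le C\omega_j\operatorname{Tr}(BT).\tag{6}$$

The same argument applies to $x\mapsto(t+|x|^2)^{-1}$, with error $C\omega_j$. The eigenvalues $\lambda_l$ of $T$ sum to one, so $|g|^2$ is a convex combination of $\chi_1^2$ variables. By Jensen's inequality,
$$\mathbb E(t+|y|^2)^{-1}\le\mathbb E(t+\chi_1^2)^{-1}+C\omega_j\le Ct^{-1/2}.\tag{7}$$

*The Gaussian expectation.* Size-biasing turns $\chi^2_d$ into $\chi^2_{d+2}$. Hence $\mathbb Ef_B(g)=\operatorname{Tr}(BT\,a(T))$, where
$$a(\lambda)=\mathbb E[1/S],\qquad S=t+|g|^2+\lambda\chi_2^2,$$
and $\chi_2^2$ is independent of $g$. For $\lambda\in[0,1]$, size-biasing and Jensen's inequality give $-a'(\lambda)\ge2/(t+1+4\lambda)^2\ge c$.

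Next use $1/S=2-S+(S-1)^2/S$ and $\mathbb E[(S-1)^2/S]\ge(\mathbb E|S-1|)^2/\mathbb ES$. For an independent copy $g'$, the variable $|g|^2-|g'|^2$ has variance $4m$ and fourth moment at most $Cm^2$. Thus $\mathbb E|S-1|\ge\frac12\mathbb E\big||g|^2-|g'|^2\big|\ge c\sqrt m$, and
$$a(\lambda)\ge1-t-2\lambda+cm.\tag{8}$$
Together with (6), this proves part 3.

Define $A_q=\sum_l\lambda_l^qa(\lambda_l)/\operatorname{Tr}T^q$. Since $a$ is decreasing, $A_3\le A_2\le A_1=\mathbb E[|g|^2/(t+|g|^2)]\le1$. Under the probability weights $\lambda_l$,
$$m(A_2-A_1)=\operatorname{Cov}(\lambda,a(\lambda))\le-c\operatorname{Var}(\lambda)=-c(\psi m^{3/2}-m^2).$$
This gives the upper bound in part 2. The lower bound follows from (8) and $\lambda_l\le\sqrt m$.

*Removing $t$.* The lower bound in part 1 follows from (5) and (6). For the upper bound, take $B=T^{q-1}$ and $t'=\min(t^{2/3},1/4)$, and consider three events that cover all outcomes.

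- Suppose $|y|^2>t'$. Then $v^\top Bv\le(1+Ct^{1/3})f_B(y)$, so this event contributes at most $(A_q+C\omega_j)\operatorname{Tr}T^q$.

- Suppose $\sum_a\xi_a^2\le1/2$. Use $v^\top Bv\le\kappa\,y^\top By$ and average over signs. By Chernoff's bound, the contribution is at most
$$\kappa\sum_av_a^\top Bv_a\;\mathbb E\xi_a^2\;\mathbb P\Big(\sum_{b\ne a}\xi_b^2\le\tfrac12\Big)\le C\kappa e^{-c\kappa}\operatorname{Tr}T^q\le C\omega_j\operatorname{Tr}T^q.$$

- Suppose $|y|^2\le t'$ and $\sum_a\xi_a^2>1/2$. By (7), the probability is at most $Ct^{1/6}$. It is also at most $Cm$, because $\mathbb E(|y|^2-\sum_a\xi_a^2)^2\le Cm$. The contribution is therefore at most $C\|B\|m^{2/3}t^{1/18}\le C\omega_j\operatorname{Tr}T^q$. For $q=2$ we used $\|T\|\le\sqrt m\le1$. For $q=3$ we used that $\|T\|^3$ and $m^2$ are both at most $\operatorname{Tr}T^3$. ∎

**Step 1: $m_j$ decays slowly.** Put $Y=2v^\top Gv/F_2\le2j^{-1/2}$. By Claim 1, $\mathbb E_jY^2\le Cj^{-3/2}\le C\omega_j/j$. Using $(1+Y)^{-1/2}\le1-Y/2+Y^2$ and $\sqrt{m/F_2}=1/j$,
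$$\mathbb E_jF_2(j+1)^{-1/2}\le\Big(1-\frac1j+\frac{C\omega_j}j\Big)F_2^{-1/2}+\frac2{j^2}.$$
So $u_j=\mathbb Em_j^{-1/2}$ satisfies $u_{j+1}\le(1+C\omega_j/j)u_j+4/j$, with $u_{j_0}\le\sqrt{j_0}$. Since $F_2\ge j$, it follows that
$$u_j\le C(\sqrt{j_0}+\log j),\qquad \sum_{j\ge j_0}\mathbb E\frac1{F_2(j)}\le\sum_{j\ge j_0}\frac{u_j}{j^{3/2}}\le C.\tag{9}$$

**Step 2: once small, $\psi_j$ stays small.** Put $Y'=F_3(j+1)/F_3-1\ge0$. Then
$$\psi_{j+1}/\psi_j\le(1+Y')(1+Y)^{-3/2}\le1+Y'-\tfrac32Y+2Y^2.$$
By (4), Claim 1 and $F_3\ge F_2^2/j$, we have $\mathbb E_jY'\le3A_3/j+C\omega_j/j+C/F_2$. Because $A_3\le A_2$,
$$\mathbb E_j\psi_{j+1}\le(1+\zeta_j)\psi_j,\qquad \zeta_j=C\omega_j/j+C/F_2(j).$$
By (9), $\mathbb E\sum_j\zeta_j\le C$.

Let $\nu\in[j_0,n]$ be a stopping time. From time $\nu$ on, $\psi_j\prod_{\nu\le l<j}(1+\zeta_l)^{-1}$ is a nonnegative supermartingale. The maximal and Markov inequalities give, for $K\ge1$,
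$$\mathbb P\Big(\max_{\nu\le j\le n}\psi_j>Ke^K\psi_\nu\Big)\le C/K.\tag{10}$$

**Step 3: $\psi_j$ becomes small.** By passing to subsequences, it suffices to consider two cases.

*Case 1: $\rho\to0$.* For $j<j_0$, the bound $s_{j+1}\ge1$ gives $\mathbb E_jv^\top G^{q-1}v\le C\rho F_q$. Iterating (4) yields $\mathbb EF_q(j)\le Cj$ for $q=2,3$ and $j\le j_0$. Hence $\mathbb E\psi_{j_0}\le Cj_0^{-1/2}\to0$. Since $j_0=o(n)$, the lemma follows from (10) with $\nu=j_0$.

*Case 2: $\rho\ge\rho_0>0$.* Fix $\theta>0$ and an integer $r\ge1+1/\rho_0$ with $2/\sqrt r\le c_0\theta/2$. Constants $C'$ may depend on $r,\theta,\rho_0$. For $j\ge r$, let $H_j$ be the leading $r\times r$ block of $G_j$, and put
$$Z_j=\tfrac12\log F_2(j)-\tfrac1r\log\det H_j\ge0.$$
Since $\det H_r=\prod_{a\le r}s_a^{-2}$ and the weights are bounded, $Z_r\le C'$.

Let $B$ be $H_j^{-1}$ padded with zeros, so that $BGB=B$. Then $G^{1/2}BG^{1/2}$ and $(v_a^\top Bv_b)_{a,b\le j}$ are orthogonal projections of rank $r$. The first gives
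$$\operatorname{Tr}(BT)=r/j,\qquad \operatorname{Tr}(BT^2)\le\sqrt{rm}/j.$$
The second, with Khintchine's inequality, gives $\mathbb E_jf_B(y)^2\le Cr^2/(t\kappa)^2\le C'j^{-7/4}$.

The increment of $\log\det H_j$ is $\log(1+v^\top Bv)\ge f_B(y)-f_B(y)^2$. The increment of $\frac12\log F_2$ is at most $(v^\top Gv+1)/F_2$. Apply Claim 1 to both. The terms $c_0m$ cancel, leaving
$$\mathbb E_j[Z_{j+1}-Z_j]\le-\frac{\sqrt{m_j}}j\Big(c_0\psi_j-\frac2{\sqrt r}\Big)+C'(\zeta_j+j^{-7/4}).$$
Let $\nu$ be the first $j\ge r$ with $\psi_j\le\theta$, or $n$ if there is none. Summing up to $\nu$ gives
$$\mathbb E\sum_{r\le j<\nu}\sqrt{m_j}/j\le C'.\tag{11}$$

On the other hand, with all sums over $r\le j<\alpha n$,
$$\Big(\sum\frac1{j\log j}\Big)^2\le\sum\frac{\sqrt{m_j}}j\cdot\sum\frac{m_j^{-1/2}}{j\log^2j}.$$
The left side has order $(\log\log n)^2$, and the last factor is $O_P(\log\log n)$ by (9). So $\sum\sqrt{m_j}/j\to\infty$ in probability. By (11), $\mathbb P(\nu\ge\alpha n)\to0$.

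Now (10) gives $\limsup_n\mathbb P(\max_{j\ge\alpha n}\psi_j>Ke^K\theta)\le C/K$, with $C$ independent of $\theta$. Take $K$ large and then $\theta$ small. ∎

### 5.2 Proof of Theorem 1

We first replace edges by weighted pairs. The replacement is uniform over scores, so it applies to scores that depend on the graph.

**Claim 2.** *If $k\to\infty$, then in probability*
$$\sup_{f\in\mathbb R^n}\Big|\operatorname{sort}(f)-\frac{\sum_{i<j}W_{ij}h(f_i,f_j)}{\sum_{i<j}W_{ij}}\Big|\to0.$$

*Proof.* Averaging over two opposite ways of breaking ties, we may assume that $f$ has none. Divide its ranks into $K$ nearly equal consecutive groups, and let $\pi_i\in[K]$ be the group of $i$. Then
$$\mathbf 1\{\pi_i<\pi_j\}\le h(f_i,f_j)\le\mathbf 1\{\pi_i\le\pi_j\},$$
and the two bounds differ on $O(n^2/K)$ pairs. As $\pi$ varies, they define at most $2K^n$ sets of pairs, including the set of all pairs. By Bernstein's inequality, the number of edges in each set is within $nk/K$ of its mean, except with probability $2e^{-cnk/K^2}$. Take a union bound, and let $n\to\infty$ and then $K\to\infty$. ∎

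**Case 1: the level sets of $\delta$ are null.** By Proposition 3.1, the empirical law of $(i/n,\Theta_{ii}/(\mu k))$ converges weakly in probability to the law of $(x,\delta(x))$ with $x$ uniform. The function $\mathbf 1\{x<y\}W(x,y)h(a,b)$ is bounded, and is continuous almost everywhere under the product of two such laws. Since $R_i^2$ increases with $\Theta_{ii}$, Claim 2 gives the result.

**Case 2: $\delta$ is constant.** Put $D_i=\Theta_{ii}-\mu k\delta$. Then $\mathbb E_{i-1}D_i=O(1)$. Since $w^2$ is not constant, (1) and (2) give
$$\tau_i^2:=\operatorname{Var}(D_i\mid\mathcal F_{i-1})\asymp k+\rho^2F_2(i-1).$$
Let $\Phi$ be the standard normal distribution function.

**Claim 3.** *For $i\ge2$,*
$$\sup_x\big|\mathbb P(D_i\le x\mid\mathcal F_{i-1})-\Phi(x/\tau_i)\big|\le C\big(k^{-1}+\psi_{i-1}^{1/3}\big)^{1/5}.$$

*Proof.* Consider a martingale with differences $d_a$, variance $\tau^2$ and predictable quadratic variation $V$. The Heyde–Brown theorem [11] bounds its Kolmogorov distance from $\mathcal N(0,\tau^2)$ by
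$$C\Big[\tau^{-4}\Big(\sum_a\mathbb Ed_a^4+\operatorname{Var}V\Big)\Big]^{1/5}.$$
We apply this conditionally on $\mathcal F_{i-1}$, with $d_a=z_{ai}^2-\sigma_{ai}^2+2z_{ai}L_a$ for $a\neq i$. Here $L_a=\sum_{b<a}\Sigma_{ab}z_{bi}$ for $a<i$, and $L_a=0$ for $a>i$.

Write $F_2,\psi$ for their values at $i-1$, and let $\Lambda=\|\Sigma_{i-1}\|$. Then $\Lambda\le\psi^{1/3}F_2^{1/2}\le\psi^{1/3}n$. The numbers $r_a=(\Sigma_{i-1}^2)_{aa}$ are at most $\Lambda$ and sum to $F_2$. Since $\mathbb EL_a^4\le C(\rho^2r_a^2+\rho r_a)$,
$$\sum_a\mathbb Ed_a^4\le C(k+\rho^2F_2+\rho^3\Lambda F_2).$$

Let $\Delta$ be the strictly lower triangular part of $\Sigma_{i-1}$. By symmetry of the weights, $V$ is a constant plus $4z^\top\Omega z$, where $z=(z_{ai})_{a<i}$ and $\Omega=\Delta^\top\operatorname{diag}(\sigma_{ai}^2)\Delta$. Triangular truncation is bounded in the Schatten 4-norm, uniformly in the dimension [12]. Thus $\|\Delta^\top\Delta\|_F^2\le C\operatorname{Tr}\Sigma_{i-1}^4\le C\Lambda^2F_2$, and
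$$\operatorname{Var}V\le C\Big(\rho^2\|\Omega\|_F^2+\rho\sum_b\Omega_{bb}^2\Big)\le C(\rho^4\Lambda^2F_2+\rho^3\Lambda F_2).$$
Finally, $\rho^4\Lambda^2F_2\le C\psi^{2/3}\tau_i^4$ and $\rho^3\Lambda F_2\le\psi^{1/3}k\rho^2F_2\le C\psi^{1/3}\tau_i^4$. The $O(1)$ mean adds only $O(k^{-1/2})$ to the distance. ∎

Divide $[n]$ into a fixed number $K$ of nearly equal intervals. For one such interval $J$, define
$$\widehat\Psi_J(x)=\frac1{|J|}\sum_{i\in J}\mathbf 1\{D_i\le x\},\qquad \Psi_J(x)=\frac1{|J|}\sum_{i\in J}\Phi(x/\tau_i).$$
Fix $x$. The variables $\mathbf 1\{D_i\le x\}-\mathbb P(D_i\le x\mid\mathcal F_i)$ are orthogonal: for $i<i'$, condition on $\mathcal F_{i'}$ and row $i$, and integrate over row $i'$. The variables $\mathbb P(D_i\le x\mid\mathcal F_i)-\mathbb P(D_i\le x\mid\mathcal F_{i-1})$ are martingale differences. So the average of each family over $J$ has second moment at most $1/|J|$.

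For large $n$, we have $1\le\tau_i\le Cn$. Given $\alpha>0$, a deterministic grid of $O_\alpha(\log n)$ points $\pm\alpha(1+\alpha)^l$ therefore cuts $\mathbb R$ into intervals on which $\Psi_J$ increases by $O(\alpha)$. Apply Chebyshev's inequality at the grid points, then Claim 3 with Lemma 3.1, and then monotonicity. This gives $\|\widehat\Psi_J-\Psi_J\|_\infty\to0$ in probability.

Every realization of $\Psi_J$ is a continuous law symmetric about zero, so $\iint h\,d\Psi_J\,d\Psi_{J'}=1/2$. Replacing both laws by their empirical versions changes this integral by at most the sum of the two Kolmogorov distances. Pairs within one interval, and the variation of $W$ on $J\times J'$, contribute $O(1/K)$. Claim 2 now gives the limit $1/2$.

**Case 3: ER with $np$ bounded above and away from zero.** If $M_i\ne0$, then two parents of $i$ have a common ancestor, possibly one of themselves. The latest such ancestor is joined to $i$ by two edge-disjoint directed paths. The expected number of directed paths between two given nodes is at most $pe^k$. So the expected number of nodes with $M_i\neq0$ is at most $k^2e^{2k}$. These nodes meet $O_P(\log n)$ edges, whereas $|E|$ has order $n$.

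We may therefore replace $\Theta_{ii}$ by $f_i=1+\sum_{a\ne i}z_{ai}^2$. The sum $\sum_{(i\to j)\in E}(h(f_i,f_j)-\frac12)$ has mean zero, because the weighted undirected graph is exchangeable. Resampling $z_{ab}$ changes the sum with probability at most $2p$, and by at most one plus the number of other edges at $a$ and $b$. By the Efron–Stein inequality its variance is $O(n)$, so the limit is $1/2$.

Cases 2 and 3 cover all ER sequences with $\liminf np>0$, by passing to subsequences. ∎

### 5.3 Proof of Theorem 2

Put $\bar s_j^2=\mu k\delta_-(j/n)$ and
$$\widetilde P_{ij}=\frac{\bar s_{i\vee j}z_{ij}-U_{ij}}{\mu k\sqrt{\delta(i/n)\delta(j/n)}},\qquad \widetilde Q_i=\sum_{j\ne i}\widetilde P_{ij}^4.$$
Given row $j$, the variables $(U_{ij})_{i\ne j}$ are independent. Rosenthal's inequality gives
$$\mathbb E[U_{ij}^{2l}\mid\text{row }j]\le C\big((\rho b_j)^l+\rho b_j\big),\qquad l=2,4.\tag{12}$$

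**Step 1: the limit of $\widetilde Q_i$.** Condition on all $z_{ia}$, $a\neq i$. The numerators of $\widetilde P_{ij}$ are then independent over $j$. Their conditional fourth moments are
$$\bar s_{i\vee j}^4z_{ij}^4+6\bar s_{i\vee j}^2z_{ij}^2V_{ij}+3V_{ij}^2+O(V_{ij}),\qquad V_{ij}=\sum_{c>i\vee j}z_{ic}^2\sigma_{jc}^2.$$
By (12), their unconditional eighth moments are $O(\rho k^4)$. So the expected conditional variance of $k\widetilde Q_i$ is $O(1/k)$.

The variable $V_{ij}$ is independent of $z_{ij}$. It has mean $\mu^2\rho k\,(\Gamma(i/n,j/n)+O(1/n))$ and variance $O(\rho^2k)$. Replacing it by its mean and dropping $O(V_{ij})$ changes the conditional mean of $k\widetilde Q_i$ by $O(k^{-1/2})$ in $L^1$. What remains is a sum of independent terms with variance $O(1/k)$. Its expectation is a Riemann sum for $q_\rho(i/n)$. Hence
$$\max_i\mathbb E|k\widetilde Q_i-q_\rho(i/n)|\to0.\tag{13}$$

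**Step 2: from $\widetilde P$ to $P$.** Call $j$ *good* if $|s_j^2-\bar s_j^2|\le\gamma k$ and $|\Theta_{jj}-\mu k\delta(j/n)|\le\gamma k$, and *bad* otherwise. By Proposition 3.1, we can choose $\gamma=\gamma_n\to0$ so that $o_P(n)$ nodes are bad. Fix $\alpha\in(0,1)$ and define
$$\Xi_{ij}=z_{ij}^4+\frac{U_{ij}^4}{k^2}+\frac{U_{ij}^4+k^2z_{ij}^4\mathbf 1\{j<i\}}{(1+b_j)^2},\qquad \Xi_j=\sum_{i\le(1-\alpha)n,\ i\ne j}\Xi_{ij}.$$

We claim that $\mathbb E\Xi_j^2\le C_\alpha k^2$. This is immediate for the terms $z_{ij}^4$. For the terms containing $U_{ij}$, use (12), conditional independence and $\mathbb E(1+b_j)^4\le Ck^4$. The remaining terms occur only when $j<(1-\alpha)n$, and their sum is at most $Ck^2/(1+b_j)$. For such $j$, Chernoff's bound gives $\mathbb E(1+b_j)^{-2}\le C_\alpha k^{-2}$.

Suppose $i$ is good. By (1) and $\Theta_{jj}\ge\max(s_j^2,1+b_j)$, we have $k^2|P_{ij}-\widetilde P_{ij}|^4\le C\,\Xi_{ij}$ for every $j\ne i$. If $j$ is also good, the bound improves to $C\gamma^2\Xi_{ij}$. By Cauchy–Schwarz, $\sum_{j\text{ bad}}\Xi_j=o_P(nk)$. Therefore
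$$\sum_{\substack{i\le(1-\alpha)n\\ i\text{ good}}}\ \sum_{j\ne i}|P_{ij}-\widetilde P_{ij}|^4=o_P(n/k).$$
The functions $q_\rho$ are uniformly bounded. Markov's inequality, the triangle inequality in $\ell^4$ and (13) thus leave at most $\alpha n+o_P(n)$ exceptional nodes. Since $\alpha$ is arbitrary, the statement for $Q$ follows.

**Step 3: sampling error.** Condition on the weights. By the Schur complement property of Wishart matrices [13, Section 4.3], $\widehat P_{ij}$ is distributed as the uncentered sample correlation of $N-n+2$ standard Gaussian pairs with correlation $P_{ij}$. That statistic is a bounded function of three sample moments, and it is Lipschitz near their means, uniformly in $P_{ij}$. Hence $\mathbb E|\widehat P_{ij}-P_{ij}|^4\le C(N-n)^{-2}$, and
$$\sum_{i\ne j}|\widehat P_{ij}-P_{ij}|^4=o_P(n/k).\tag{14}$$
The same $\ell^4$ argument gives the statement for $\widehat Q$. ∎

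### 5.4 Proof of Theorem 3

**Part (a).** Fix $\alpha>0$. By (3), over pairs with $j-i\ge\alpha n$, the difference $q_p(j/n)-q_p(i/n)$ has the sign of $\beta-3p$ and is bounded away from zero. By Theorem 2, $\widehat Q_j-\widehat Q_i$ has that sign for all but $\alpha n^2+o_P(n^2)$ pairs $i<j$. Apply Claim 2 and let $\alpha\to0$.

**Part (b).** For $i<j$, put
$$P_{ij}^{\circ}=\frac{s_jz_{ij}}{\sqrt{\Theta_{ii}\Theta_{jj}}},\qquad P'_{ij}=\frac{|U_{ij}|}{\sqrt{(1+b_i)(1+b_j)}}.$$
By (1), $|P_{ij}-P_{ij}^\circ|\le P'_{ij}$. Also, $P^\circ$ vanishes on non-edges.

**Claim 4.** *For each $\theta>0$, only $o_P(nk)$ pairs have $P'_{ij}\ge\theta/\sqrt k$.*

*Proof.* The variables $a_{ic}=z_{ic}^2/(1+b_i)$, $c>i$, are exchangeable and sum to at most one. Averaging over signs,
$$\mathbb E(P'_{ij})^2=\sum_{c>j}\mathbb Ea_{ic}\,\mathbb Ea_{jc}\le\frac1{n-i}.$$
Fix $\alpha\in(0,1/2)$. By Markov's inequality, pairs with $j>(1-\alpha)n$ contribute at most $C\theta^{-2}\alpha\log(1/\alpha)\,nk$ to the expected count.

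For $i\le(1-\alpha)n$, exchangeability gives $\mathbb Ea_{ic}a_{ic'}\le C_\alpha n^{-2}$ when $c\ne c'$. It also gives $\mathbb Ea_{ic}^2\le C_\alpha n^{-1}\mathbb E(1+b_i)^{-1}\le C_\alpha/(nk)$. So for $i<j\le(1-\alpha)n$,
$$\mathbb E(P'_{ij})^4\le3\sum_{c,c'>j}\mathbb E[a_{ic}a_{ic'}]\,\mathbb E[a_{jc}a_{jc'}]\le C_\alpha\Big(\frac1{n^2}+\frac1{nk^2}\Big).$$
These pairs contribute at most $C_\alpha\theta^{-4}(k^2+n)=o(nk)$. Let $\alpha\to0$. ∎

By Claim 4 and (14), for each $\theta>0$, all but $o_P(nk)$ pairs satisfy $|\widehat P_{ij}-P_{ij}^\circ|<2\theta/\sqrt k$.

Fix $\alpha>0$. By Cauchy–Schwarz, the bad nodes meet $o_P(nk)$ edges. So at most
$$\big(\alpha^2+\mathbb P(|w|<\alpha)+o_P(1)\big)\,nk\tag{15}$$
edges $i\to j$ have $j<\alpha n$, $|z_{ij}|<\alpha$, or a bad endpoint. Every other edge has $|P_{ij}^\circ|\ge c\alpha^{3/2}/\sqrt k$ for large $n$.

Choose $4\theta=c\alpha^{3/2}$. The set of pairs with $|\widehat P_{ij}|\ge2\theta/\sqrt k$ then differs from the undirected edge set in at most (15) pairs. This set and the set retained by the procedure are nested, and $|E|=p\binom n2+o_P(nk)$. So the retained set differs from the undirected edge set in at most twice (15) pairs. Letting $\alpha\to0$ shows that there are $o_P(|E|)$ wrong adjacencies. By part (a), only $o_P(|E|)$ true edges are oriented incorrectly. ∎
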